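# Observer design for position and band-limited velocity bias estimation from a single direction output: worst-case threshold and noise exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The position of an object in $\mathbb R^n$ is estimated from one direction measurement and from a velocity measurement whose bias is an arbitrary bounded signal of bandwidth $\sigma$. Consider bounded motions that stay away from the origin, whose direction has bounded second derivative and turns at mean angular speed at least $\omega$ on every window of a given length. Over this class, the worst-case estimation error tends to zero with the noise level $\varepsilon$ if and only if $\sigma<\omega$. The optimal error of a causal estimator is then $\varepsilon^{1-\sigma/\omega+o(1)}$. Every smaller exponent is achieved by a Riccati observer, tuned from $\sigma$, $\omega$ and $\varepsilon$, with a bias model of order $O(\log(1/\varepsilon))$. The critical bandwidth of an individual trajectory is also characterized. On the input side, a circular manoeuvre of frequency $\Omega$ makes all bounded motions that stay away from the origin observable if and only if $\Omega>3\sigma$.

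## I. Introduction

A direction measurement carries no range information, so localization from a single direction relies on motion. The unknown part of that motion is usually given a finite-dimensional model. Classical observability criteria for bearings-only tracking concern constant-velocity and polynomial targets [1], [2], and polynomial models remain in use in recent work [3]. Without a model, a slowly drifting target can be localized up to an error that scales with its speed [4].

In the observer literature, a constant velocity bias was treated by Batista, Silvestre and Oliveira [5] and by Le Bras, Hamel, Mahony and Samson [6]. The latter paper is the starting point of this one. It interprets the bias as the velocity of the surrounding fluid, states its excitation condition on the measured direction $y$ alone, and relates that condition to the size of $\dot y$. Hamel and Samson [7] showed that the same condition gives uniform observability for any known observable linear model with real eigenvalues, and that a single oscillator can defeat it. Berkane [8] has recently characterized uniform observability for general output matrices when the dynamics are constant with real spectrum.

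Currents, swell and manoeuvring targets oscillate, and their frequencies are rarely known. This paper determines how fast an unmodelled bias may vary before one direction stops being enough. The bias is only assumed bounded, with spectrum in $[-\sigma,\sigma]$. The results, for bounded motions that stay away from the origin, are as follows.

1. Each uniformly continuous output has a *critical bandwidth* $\omega^\star$. For $\sigma<\omega^\star$ and small $\varepsilon$, a Riccati observer recovers position and bias with error $O(\varepsilon^\alpha)$, for any prescribed $\alpha<1-\sigma/\omega^\star$. For $\sigma>\omega^\star$, robust estimation is impossible. The excitation condition of [6] is equivalent to $\omega^\star>0$.
2. When $\dot y$ is Lipschitz, $\omega^\star$ is at least the mean angular speed $\omega$ guaranteed on windows of fixed length. Over the class of such outputs, both the threshold $\omega$ and the exponent $1-\sigma/\omega$ are optimal among all causal estimators. The turning rate of the line of sight thus acts as a Nyquist frequency.
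3. Adding a circular manoeuvre of frequency $\Omega>3\sigma$, of any nonzero amplitude, to an input of bandwidth $\sigma$ forces $\omega^\star>\sigma$. The factor $3$ cannot be lowered for this manoeuvre.

Several tools come from elsewhere. Testing stability on limits of translates is Beurling's method in sampling theory [9]. Jensen's and Crofton's formulas were combined for mobile sampling in [10]. Fractional powers of the noise are typical of analytic extrapolation [11], and recovery of band-limited signals from one-sided uniform samples is studied in [12], [13]. For scalar samples spaced by $\pi/\omega$, the exponent $1-\sigma/\omega$ already appears in the Szegő–Kolmogorov prediction formula. That formula does not apply here, since the unobserved direction moves arbitrarily. It is replaced by a comparison argument at a touching point, in the spirit of [14].

Section II states the problem and studies observability. Section III constructs the observer. Section IV proves optimality and gives examples, and Section V concludes. Technical proofs are in the Appendix.

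## II. Problem description

For $n\ge2$ and $t\ge0$, consider

$$\dot x=v+a,\qquad y=\frac{x}{|x|}\in S^{n-1},\tag{1}$$

where $v$ is locally bounded and $x$ never vanishes. In a tracking problem, $x$ is the relative position of the target, $a$ is its velocity, and $-v$ is the velocity of the sensor. The available data are measurable signals $v_m\in\mathbb R^n$ and $y_m\in S^{n-1}$ with

$$|v_m(t)-v(t)|\le\varepsilon,\qquad |y_m(t)-y(t)|\le\varepsilon.\tag{2}$$

Write $\pi_y=I-yy^\top$. Complex time is denoted by $z=t+is$, and $|\cdot|$ is the Euclidean or Hermitian norm.

The bias belongs to the space $B_\sigma$ of bounded functions $\mathbb R\to\mathbb R^n$ whose distributional Fourier transform is supported in $[-\sigma,\sigma]$. Classically [15], $f\in B_\sigma$ if and only if $f$ has an entire extension with $|f(t+is)|\le Ce^{\sigma|s|}$. One can then take $C=\|f\|_\infty$, and $\dot f\in B_\sigma$. An out-of-band bias component of size $O(\varepsilon)$ can be counted as velocity noise.

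### A. Observability analysis

Two solutions of (1) with the same input and output differ by a vector parallel to $y$. This motivates the following definition.

**Definition II.1.** A family $\mathcal Y$ of maps $[0,\infty)\to S^{n-1}$ is *regular* if its members share a modulus of continuity. A *limit direction* is a locally uniform limit $\bar y:\mathbb R\to S^{n-1}$ of translates $y_j(t_j+\cdot)$, with $y_j\in\mathcal Y$ and $t_j\to\infty$. The *critical bandwidth* is

$$\omega^\star(\mathcal Y)=\inf\{\sigma\ge0:\ \pi_{\bar y}f\equiv0\text{ for some limit direction }\bar y\text{ and some }f\in B_\sigma\setminus\{0\}\},$$

with $\inf\emptyset=\infty$. For a single uniformly continuous output we write $\omega^\star(y)$.

By the Arzelà–Ascoli theorem, every sequence of such translates has a convergent subsequence. Translates of limit directions are again limit directions.

**Lemma II.2.** *If every limit direction of a regular family has length at least $\omega\delta$ on every interval of length $\delta$, then $\omega^\star\ge\omega$. In particular, this holds for the family of all $y$ such that*

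$$\dot y\text{ is }\Lambda\text{-Lipschitz},\qquad \frac1\delta\int_t^{t+\delta}|\dot y(\tau)|\,d\tau\ge\omega\quad\text{for all }t\ge0.\tag{3}$$

*Proof.* See Appendix A. ∎

Following [6], $y$ is *persistently exciting* if there are $\delta,\mu>0$ with $\int_t^{t+\delta}\pi_y\,d\tau\ge\mu I$ for all $t\ge0$.

**Lemma II.3.** *A uniformly continuous $y$ is persistently exciting if and only if $\omega^\star(y)>0$. In that case $\omega^\star(y)\ge\sqrt{\mu/\delta^3}$.*

*Proof.* Limit directions inherit the excitation inequality. If $\bar y$ has length $\ell$ on $[t,t+\delta]$, then $|\pi_{\bar y(\tau)}\bar y(t)|\le\ell$ on this interval. Hence $\mu\le\delta\ell^2$, and Lemma II.2 applies.

If $y$ is not persistently exciting, there are $t_j\ge j$ and unit vectors $b_j$ with $\int_{t_j-j}^{t_j+j}|\pi_yb_j|^2d\tau\to0$. A subsequence yields $\pi_{\bar y}b\equiv0$ for a constant unit vector $b$. Thus $\omega^\star(y)=0$. ∎

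Above the critical bandwidth, arbitrarily small noise hides a position error of fixed size.

**Lemma II.4.** *Let $(x,v,a)$ solve (1), with $a\in B_\sigma$, $\inf|x|>0$ and $y$ uniformly continuous. Suppose $\sigma>\omega^\star(y)$. Then there are $c>0$, times $t_j\to\infty$ and solutions $(x_j,v,a_j)$ with $a_j\in B_\sigma$ such that*

$$\|x_j-x\|_\infty+\|a_j-a\|_\infty\le1,\qquad \|y_j-y\|_\infty\to0,\qquad |x_j(t_j)-x(t_j)|=c.$$

*Proof.* Choose $\sigma'<\sigma$, a nonzero $f\in B_{\sigma'}$ and $\bar y=\lim y(t_j+\cdot)$ with $\pi_{\bar y}f\equiv0$. After a translation, $f(0)\ne0$. The function

$$g(t)=f(t)\,\frac{\sin((\sigma-\sigma')t)}{t}$$

belongs to $B_\sigma$ and tends to zero at infinity. Scale it so that $\|g\|_\infty+\|\dot g\|_\infty\le\min(1,\tfrac12\inf|x|)$.

Set $x_j=x+g(\cdot-t_j)$ and $a_j=a+\dot g(\cdot-t_j)$. The decay of $g$ and the convergence to $\bar y$ give $\sup_t|\pi_{y(t)}g(t-t_j)|\to0$. Since $y^\top x_j\ge\frac12\inf|x|$, it follows that $\|y_j-y\|_\infty\to0$. Take $c=|g(0)|$. ∎

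The preceding conditions concern the output. The next one concerns the input, which the user controls. Let $e_1,e_2$ be orthonormal and put

$$p(t)=\varrho\,(e_1\cos\Omega t+e_2\sin\Omega t),\qquad \varrho,\Omega>0.$$

**Lemma II.5.** *Fix $\Omega>\sigma$ and $r_1,r_2,r_3>0$. Let $\mathcal Y$ consist of the outputs of all solutions with*

$$v=v_0+\dot p,\qquad v_0,a\in B_\sigma,\qquad r_1\le|x|\le r_2,\qquad \|v_0+a\|_\infty\le r_3.$$

*Then $\mathcal Y$ is regular and $\omega^\star(\mathcal Y)\ge(\Omega-\sigma)/2$. In particular, $\omega^\star>\sigma$ if $\Omega>3\sigma$.*

*If $0<\Omega\le3\sigma$, the input $v=\dot p$ admits distinct solutions with the same output and with biases in $B_\sigma$. These solutions are bounded and bounded away from the origin.*

*Proof.* The outputs are uniformly Lipschitz. The function $g=x-p$ is uniformly bounded on $[0,\infty)$, and $\dot g=v_0+a$. Every limit direction is therefore the direction of some $\bar p+\bar g$, where $\bar p$ is a translate of $p$, $\bar g$ is bounded, and $\dot{\bar g}\in B_\sigma$. In particular, $\bar g\in B_\sigma$.

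Let $f\in B_{\sigma'}$ be parallel to this direction, with $\sigma'<(\Omega-\sigma)/2$. Write $u\wedge w=uw^\top-wu^\top$. For some phase $\varphi$,

$$\tfrac\varrho2e^{i(\Omega t+\varphi)}(e_1-ie_2)\wedge f+\tfrac\varrho2e^{-i(\Omega t+\varphi)}(e_1+ie_2)\wedge f+\bar g\wedge f=0.$$

The first term has spectrum in $[\Omega-\sigma',\infty)$, and the other two in $(-\infty,\sigma+\sigma']$. These sets are disjoint, so the first term vanishes. Since $f$ is real, $e_1\wedge f=e_2\wedge f=0$, and hence $f=0$.

For the last assertion, identify the plane of $e_1,e_2$ with $\mathbb C$. For every $k>2$, the function

$$x_k=p+\varrho\big(ke^{i\Omega t/3}+e^{-i\Omega t/3}\big)=\varrho\big(k+2\cos(2\Omega t/3)\big)e^{i\Omega t/3}$$

is a solution with input $\dot p$, output $e^{i\Omega t/3}$ and bias in $B_{\Omega/3}$. ∎

## III. Observer design

The definition of $\omega^\star$ involves exact parallelism on the whole time axis, whereas an observer has noisy data from a finite past. The following estimate connects the two and is the main step of the paper.

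**Lemma III.1.** *Let $\mathcal Y$ be regular, $0<\sigma<\omega<\omega^\star(\mathcal Y)$ and $\kappa>0$. There are $K=K(\sigma,\omega,\kappa)$ and $L_0$ with the following property. Let $L\ge L_0$, $T\ge KL$ and $y\in\mathcal Y$. Let $F:\mathbb C\to\mathbb C^n$ be entire and real on $\mathbb R$, with*

$$|F(z)|\le e^{\sigma|s|}\ \text{ for }|z|\le KL,\qquad \int_{-KL}^0|\pi_{y(T+t)}F(t)|^2dt\le e^{-2L}.$$

*Then $|F(z)|\le e^{-(1-\sigma/\omega-\kappa)L}$ for $|z|\le1$.*

*Proof.* See Appendix B. ∎

Fix a regular family $\mathcal Y$, a bandwidth $0<\sigma<\omega^\star(\mathcal Y)$ and an exponent $0<\alpha<1-\sigma/\omega^\star$. Choose numbers such that

$$\sigma<\sigma_1<\sigma_2<\omega<\omega^\star,\qquad \kappa:=\tfrac14\big(1-\sigma_2/\omega-\alpha\big)>0.$$

With $K=K(\sigma_2,\omega,\kappa)$, set

$$d=\frac{\sigma_1-\sigma}2,\quad \gamma=\frac1{\log(\sigma_2/\sigma_1)},\quad \lambda=\kappa\min\Big(\frac1K,\frac d\gamma\Big),\quad L=\log\frac1\varepsilon,\quad N=\lceil\gamma L\rceil.\tag{4}$$

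Only $L$ and $N$ depend on $\varepsilon$. In this section, constants $C$ depend neither on $\varepsilon$ nor on the signals, and $L\ge1$.

Let $q$ be the Butterworth polynomial of degree $N$ and cutoff $\sigma_1$. It is the real Hurwitz polynomial with $q(0)=1$ and

$$|q(i\nu)|^2=1+(\nu/\sigma_1)^{2N},$$

and its roots have modulus $\sigma_1$. Let $(A_q,B_q,C_q)$ be a minimal realization of $I_n/q$, and let $\Sigma>0$ solve $A_q\Sigma+\Sigma A_q^\top+B_qB_q^\top=0$. Recall that $\xi^\top\Sigma^{-1}\xi$ is the least input energy that steers this realization from rest at $-\infty$ to the state $\xi$. Define

$$\mathcal A=\begin{pmatrix}0&C_q\\0&A_q-\lambda I\end{pmatrix},\quad \mathcal B=\begin{pmatrix}\varepsilon I&0\\0&B_q\end{pmatrix},\quad \mathcal C=\begin{pmatrix}I&0\end{pmatrix},\quad \mathcal D=\begin{pmatrix}0&C_q\end{pmatrix}.$$

The observer is

$$\begin{aligned}
\dot{\hat X}&=\mathcal A\hat X+\mathcal C^\top v_m-\varepsilon^{-2}P\mathcal C^\top\pi_{y_m}\mathcal C\hat X,\qquad \hat x=\mathcal C\hat X,\quad \hat a=\mathcal D\hat X,\\
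\dot P&=\mathcal AP+P\mathcal A^\top+2\lambda P+\mathcal B\mathcal B^\top-\varepsilon^{-2}P\mathcal C^\top\pi_{y_m}\mathcal CP,
\end{aligned}\tag{5}$$

with $P(0)=\operatorname{diag}(I,\Sigma)$. This is a Riccati observer as in [7], with a forgetting factor and a low-pass bias model. As for any filtering Riccati equation, $P(t)$ exists and is positive definite for all $t\ge0$.

Two more lemmas are needed. The first says that every band-limited bias is produced by the model with a moderate input. The second bounds the relevant blocks of $P$.

**Lemma III.2.** *For $a\in B_\sigma$, the signal $w=q(\frac d{dt}+\lambda)a$ satisfies $\|w\|_\infty\le CL\varepsilon^{-\kappa}\|a\|_\infty$.*

*Proof.* See Appendix C. ∎

**Lemma III.3.** *For all sufficiently small $\varepsilon$, the following holds. If $\|y_m-y^0\|_\infty\le\varepsilon$ for some $y^0\in\mathcal Y$, if $T\ge KL$, and if $Z_T^\top P(T)^{-1}Z_T\le1$, then*

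$$|\mathcal CZ_T|+|\mathcal DZ_T|\le C\sqrt L\,\varepsilon^{\alpha+2\kappa}.$$

*Proof.* See Appendix D. ∎

**Theorem III.4.** *Let $\mathcal Y$ be regular, $0<\sigma<\omega^\star(\mathcal Y)$ and $0<\alpha<1-\sigma/\omega^\star(\mathcal Y)$. There is $\varepsilon_0>0$ such that the observer (4)–(5) has the following property for $0<\varepsilon\le\varepsilon_0$.*

*Consider any solution of (1) with $x$ bounded and $a\in B_\sigma$, and any data satisfying (2). Suppose that $y_m$ is uniformly within $\varepsilon$ of a member of $\mathcal Y$, as happens when $y\in\mathcal Y$. Then, for every $\hat X(0)$ and every $t\ge K\log(1/\varepsilon)$,*

$$|\hat x(t)-x(t)|+|\hat a(t)-a(t)|\le\varepsilon^\alpha\Big(1+\|x\|_\infty+\|a\|_\infty+e^{-\lambda t}\,|P(0)^{-1/2}\hat X(0)|\Big).\tag{6}$$

*Proof.* First, the true motion is written as a solution of the observer's model. With $w$ from Lemma III.2, let

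$$\xi(t)=\int_{-\infty}^te^{(A_q-\lambda I)(t-\tau)}B_qw(\tau)\,d\tau.$$

The stable filter $w\mapsto C_q\xi$ has transfer function $1/q(\cdot+\lambda)$, so $C_q\xi=a$. The minimum-energy property of $\Sigma$, applied to the input $e^{\lambda\tau}w(\tau)$, gives

$$\xi(0)^\top\Sigma^{-1}\xi(0)\le\|w\|_\infty^2/(2\lambda).\tag{7}$$

The vector $X=(x,\xi)$ satisfies $\dot X=\mathcal AX+\mathcal C^\top v_m+\mathcal Bu$, where $u=((v-v_m)/\varepsilon,\,w)$. Thus $|u|^2\le1+\|w\|_\infty^2$. Since $\pi_{y_m}x=|x|\,\pi_{y_m}(y-y_m)$, the residual $r=\pi_{y_m}x/\varepsilon$ satisfies $|r|\le\|x\|_\infty$.

Next, the error $\tilde X=X-\hat X$ obeys

$$\dot{\tilde X}=\big(\mathcal A-\varepsilon^{-2}P\mathcal C^\top\pi_{y_m}\mathcal C\big)\tilde X+\mathcal Bu+\varepsilon^{-1}P\mathcal C^\top r.$$

For $V=\tilde X^\top P^{-1}\tilde X$, completing squares yields

$$\dot V=-2\lambda V+|u|^2+|r|^2-|u-\mathcal B^\top P^{-1}\tilde X|^2-|r-\varepsilon^{-1}\pi_{y_m}\mathcal C\tilde X|^2.$$

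Drop the last two terms and integrate. By (7) and Lemma III.2,

$$\sqrt{V(t)}\le e^{-\lambda t}|P(0)^{-1/2}\hat X(0)|+C\big(1+\|x\|_\infty+L\varepsilon^{-\kappa}\|a\|_\infty\big).$$

Finally, Lemma III.3 bounds the left side of (6) by $C\sqrt L\,\varepsilon^{\alpha+2\kappa}\sqrt{V(t)}$ for $t\ge KL$. Since $L^{3/2}\varepsilon^\kappa\to0$, inequality (6) holds for small $\varepsilon$. ∎

Take $\mathcal Y=\{y\}$ for a bounded solution that stays away from the origin. If $\sigma<\omega^\star(y)$, all solutions that are compatible with the data $(v,y)$ and obey given bounds on $x$ and $a$ agree to order $\varepsilon^\alpha$ after time $K\log(1/\varepsilon)$. If $\sigma>\omega^\star(y)$, Lemma II.4 shows that they can differ by a fixed amount at arbitrarily late times. Hence $\omega^\star(y)$ is the exact threshold for that trajectory.

With exact data and $y\in\mathcal Y$, one may process the record on $[0,t]$ with $\varepsilon=e^{-t/K}$ and $\hat X(0)=0$. By (6), the error at time $t$ is $O(e^{-\alpha t/K})$. This causal estimator converges exponentially, at the cost of storing the data and using a growing order.

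## IV. Worst-case performance and examples

Fix $\sigma,\omega,\delta>0$ and $\Lambda>\omega^2$. The last inequality leaves room for motions close to uniform rotation at rate $\omega$. Let $\mathcal T$ be the class of solutions of (1) that satisfy (3) and

$$a\in B_\sigma,\qquad \|a\|_\infty\le1,\qquad \tfrac12\le|x|\le2.$$

A *causal estimator* is any rule that computes $\hat x(t)$ from the data on $[0,t]$. It may be nonlinear and infinite-dimensional, and may use $\varepsilon$ and the parameters of $\mathcal T$. Define

$$\mathcal E(\varepsilon)=\lim_{T\to\infty}\ \inf_{\text{causal estimators}}\ \sup_{\mathcal T,\ (2)}\ \sup_{t\ge T}|\hat x(t)-x(t)|.$$

The lower bound uses a band-limited vector that grows out of the noise while turning faster than its bandwidth.

**Lemma IV.1.** *Let $\omega_1>\sigma$ and $\eta>0$. There is $k>0$ such that, for all large $L$, there are times $t_-<t_+$ and a function $f\in B_\sigma$ with values in $\mathbb R^2\cong\mathbb C$ satisfying:*

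1. *$|f|\le\frac12$ and $|\dot f|\le\frac12$ on $\mathbb R$;*
2. *$|f|+|\dot f|+|\ddot f|\le\frac12e^{-L}$ on $(-\infty,t_-]$;*
3. *on $[t_-,t_+]$, $f=|f|e^{i\theta}\ne0$ and $|\dot\theta-\omega_1|+|\ddot\theta|\le\eta$;*
4. *$|f(t_+)|\ge L^{-k}e^{-(1-\sigma/\omega_1)L}$.*

*Proof.* See Appendix E. ∎

**Theorem IV.2.** *For the class $\mathcal T$, if $\sigma<\omega$, then*

$$\lim_{\varepsilon\to0}\frac{\log\mathcal E(\varepsilon)}{\log\varepsilon}=1-\frac\sigma\omega,$$

*and the observer (4)–(5) achieves any prescribed smaller exponent. If $\sigma\ge\omega$, then $\mathcal E(\varepsilon)\ge\frac12\min(1,1/\omega)$ for every $\varepsilon\ge0$.*

*Proof.* Suppose first that $\sigma\ge\omega$, and put $c=\min(1,1/\omega)$. In a coordinate plane, take $x=e^{i\omega t}$, $v=\dot x$ and $a=0$. The solution $x'=(1+c)x$, $a'=c\dot x$ has the same input and output. Both belong to $\mathcal T$, so any estimator errs by at least $c/2$ on one of them.

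Now let $\sigma<\omega$. For each $\alpha\in(0,1-\sigma/\omega)$, Lemma II.2 and Theorem III.4 with $\hat X(0)=0$ give $\mathcal E(\varepsilon)\le4\varepsilon^\alpha$ for small $\varepsilon$.

For the lower bound, choose $\omega_1\in(\omega,\sqrt\Lambda)$ and $\eta>0$ with

$$\omega_1-\eta>\omega,\qquad(\omega_1+\eta)^2+\eta<\Lambda.\tag{8}$$

Apply Lemma IV.1 with $L=\log(1/\varepsilon)$, and translate time so that $t_-\ge T$. Extend $\theta$ to a $C^1$ function that is affine on each side of $[t_-,t_+]$. The first solution is

$$x=y=e^{i\theta},\qquad v=\dot x,\qquad a=0.$$

The second is

$$x'=\begin{cases}x+f,&t\le t_+,\\(1+y^\top f)\,y,&t\ge t_-,\end{cases}\qquad a'=\dot f,\qquad v'=\dot x'-a'.$$

The two expressions for $x'$ agree on $[t_-,t_+]$, because $f$ is parallel to $y$ there.

The output $y'$ equals $y$ for $t\ge t_-$. For $t\le t_-$, property 2 gives $|y'-y|\le2|f|\le\varepsilon$, and the first two derivatives of $y'-y$ are $O(\varepsilon)$. By (8) and properties 1 and 3, both solutions belong to $\mathcal T$ when $\varepsilon$ is small.

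In both cases, supply the estimator with the exact velocity and with $y_m=y$. Since $v'=v$ up to time $t_+$, the data coincide on $[0,t_+]$. As $T$ is arbitrary,

$$\mathcal E(\varepsilon)\ge\tfrac12|f(t_+)|\ge\tfrac12L^{-k}\varepsilon^{1-\sigma/\omega_1}.$$

Let $\varepsilon\to0$ and then $\omega_1\downarrow\omega$. ∎

Theorem IV.2 concerns the worst trajectory of a class. Particular trajectories can do much better, as the first two examples show.

*A circle at constant altitude.* Let $x=(c+\varrho e^{i\Omega t},h)\in\mathbb C\times\mathbb R$ with $\varrho,\Omega,h>0$. This is the geometry simulated in [6]. A nonzero $f\in B_\sigma$ parallel to $x$ has the form $\phi x$, with $\phi=f_3/h$ real. Then $\varrho\phi e^{i\Omega t}=f_1+if_2-c\phi$ has spectrum in $[-\sigma,\sigma]$. The spectrum of $\phi$ is nonempty and symmetric, so $\sigma\ge\Omega$. The same argument applies to translates of $x$, and the choice $f=x$ gives equality. Thus $\omega^\star=\Omega$ at every altitude.

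*A path with a corner.* A continuous unit vector parallel to a nonzero analytic function is analytic. Indeed, near any $t_0$ one has $f=(t-t_0)^kg$ with $g(t_0)\ne0$, so the unit vector is $\pm g/|g|$. Every continuous periodic output that is not real-analytic therefore has $\omega^\star=\infty$. Theorem III.4 then applies with every $\sigma>0$ and every $\alpha\in(0,1)$.

*An open-loop manoeuvre.* Under the assumptions of Lemma II.5 with $\Omega>3\sigma$, the observer achieves every positive exponent below $(\Omega-3\sigma)/(\Omega-\sigma)$. No condition on the output needs to be checked.

## V. Concluding remarks

One direction output can determine the position in the presence of an infinite-dimensional family of velocity biases. Over the class $\mathcal T$, the ratio of the bias bandwidth to the turning rate of the line of sight fixes both the feasibility of estimation and the optimal noise exponent.

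The tuning (4) is explicit, but the threshold $\varepsilon_0$ comes from a compactness argument. The results therefore do not quantify performance at a given noise level, and no numerical study is reported. The case $\sigma=\omega^\star(y)$ for an individual trajectory remains open, as does the optimality of the exponent obtained for the circular manoeuvre.

## Appendix

### A. Proof of Lemma II.2

Let $f\in B_\sigma$ be nonzero with $\pi_{\bar y}f\equiv0$, and translate time so that $f(0)\ne0$. Let $b$ be uniformly distributed on $S^{n-1}$, and let $n_b(r)$ count the zeros of $b^\top f$ in $|z|\le r$. Every zero of $b^\top\bar y$ is a zero of $b^\top f$.

The probability that $b^\top\bar y(t_1)$ and $b^\top\bar y(t_2)$ have opposite signs equals the angle between $\bar y(t_1)$ and $\bar y(t_2)$, divided by $\pi$. Sum over a partition of $[-r,r]$ and take the supremum over partitions. This gives

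$$\mathbb E\,n_b(r)\ge\frac1\pi\operatorname{length}\big(\bar y|_{[-r,r]}\big)\ge\frac{\omega(2r-\delta)}\pi.$$

For almost every $b$, Jensen's formula and the growth bound on $f$ give

$$\int_0^R\frac{n_b(r)}r\,dr\le\frac{2\sigma R}\pi+\log\|f\|_\infty-\log|b^\top f(0)|.$$

The last term has finite expectation. Hence $2\omega R/\pi-O(\log R)\le2\sigma R/\pi+O(1)$ as $R\to\infty$, so $\sigma\ge\omega$.

Under (3), $|\dot y|^2=-y^\top\ddot y\le\Lambda$ almost everywhere. The family is therefore regular, and convergent translates converge locally in $C^1$. The length inequality passes to the limit. ∎

### B. Proof of Lemma III.1

*Step 1: an extremal potential.* Put

$$\phi=\frac{\pi\sigma}\omega\in(0,\pi),\qquad \ell_\pm=\frac{\sin\phi}{\omega(1\mp\cos\phi)}.$$

The map $\zeta\mapsto\cosh(\pi\zeta/\omega)$ sends the half-strip $\{\operatorname{Re}\zeta>0,\ -\omega<\operatorname{Im}\zeta<0\}$ conformally onto the lower half-plane. For $s>0$, define $\zeta(z)$ in this half-strip by

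$$\cosh\frac{\pi\zeta(z)}\omega=\cos\phi+\frac{\sin\phi}{\omega z}.\tag{9}$$

The function $\zeta$ extends continuously to $\mathbb R\setminus\{0\}$, and

$$|\zeta(z)|\le C\big(1+\log^+(1/|z|)\big).\tag{10}$$

Its primitives $\Phi$ are thus continuous on the closed upper half-plane. Let $H=\operatorname{Re}\Phi$, normalized by $H(\ell_+)=0$. Then

$$H_t=\operatorname{Re}\zeta\ge0,\qquad H_s=-\operatorname{Im}\zeta\in[0,\omega].$$

On the real axis, (9) gives

$$H_s=\omega\ \text{ on }(-\ell_-,0),\qquad H_s=0\ \text{ on }(0,\ell_+),\qquad H_t=0\ \text{ outside }(-\ell_-,\ell_+).$$

Integrating $H_t$ by its level sets, one finds

$$\int_0^{\ell_+}H_t\,dt=\frac{\sin\phi}\pi\int_0^\infty\frac{du}{\cosh u-\cos\phi}=1-\frac\phi\pi,$$

$$\int_{-\ell_-}^0H_t\,dt=\frac{\sin\phi}\pi\int_0^\infty\frac{du}{\cosh u+\cos\phi}=\frac\phi\pi.$$

Consequently,

$$H=-1\ \text{ on }(-\infty,-\ell_-],\qquad H(0)=-(1-\sigma/\omega),\qquad H=0\ \text{ on }[\ell_+,\infty).\tag{11}$$

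At infinity, $\zeta=-i\sigma+i/(\pi z)+O(|z|^{-2})$. So $H-\sigma s$ is bounded and equals the Poisson integral of its boundary values. These lie in $[-1,0]$ and vanish on $[\ell_+,\infty)$. Hence

$$-\tfrac1\pi\arg(z-\ell_+)\le H(z)-\sigma s\le0\qquad(s>0).\tag{12}$$

Extend $H$ evenly in $s$. By reflection, it is harmonic outside $(-\infty,0]\cup[\ell_+,\infty)$.

*Step 2: a barrier.* For $0<\eta<\ell_+/2$, set

$$W(z)=\frac1\eta\int_\eta^{2\eta}H(z+u)\,du+\eta\operatorname{Re}\sqrt{\ell_+-z}+\eta-H(\ell_+-2\eta),$$

with the principal square root. Since $W(0)\to H(0)$ as $\eta\to0$, one can fix $\eta$ with

$$W(0)<-(1-\sigma/\omega-\kappa).\tag{13}$$

Put $K=1+\ell_++\eta^{-2}$. The function $W$ is continuous, even in $s$, and has the following properties.

**(a)** It is harmonic outside the slits $(-\infty,-\eta]$ and $[\ell_+-2\eta,\infty)$.

**(b)** It satisfies $W\ge-1+\eta$ on $\mathbb R$ and $W\ge0$ on the right slit. This follows from $H_t\ge0$ and (11).

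**(c)** It satisfies $W\ge\sigma|s|$ for $|z|\ge K-1$. Indeed, for $s\ge0$ and $\vartheta=\arg(z-\ell_+)$,

$$\eta\operatorname{Re}\sqrt{\ell_+-z}=\eta|z-\ell_+|^{1/2}\sin(\vartheta/2)\ge\vartheta/\pi,$$

and the claim follows from (12) and $H_t\ge0$.

**(d)** Its restriction to $s\ge0$ is $C^1$ near each point of the left slit, where $0\le W_s\le\omega$. Indeed, the gradient of the first term is given by the continuous function $(\Phi(z+2\eta)-\Phi(z+\eta))/\eta$. The square-root term is smooth and even in $s$ there.

*Step 3: comparison.* We claim that, for all large $L$,

$$\log|F(z)|\le LW(z/L)\qquad\text{for }|z|\le KL.\tag{14}$$

By (13) and the continuity of $W$, this proves the lemma.

Suppose that (14) fails for a sequence $(L_j,T_j,y_j,F_j)$ with $L_j\to\infty$. The function $\log|F_j(z)|-L_jW(z/L_j)$ is upper semicontinuous and has a positive maximum on the closed disc. By (a), it is subharmonic off the dilated slits. By (b) and (c), it is nonpositive on the right slit and for $|z|\ge(K-1)L_j$. The maximum is therefore attained at a real point

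$$t_j\in\big(-(K-1)L_j,\,-\eta L_j\big].$$

By (b), $|F_j(t_j)|\ge e^{-(1-\eta)L_j}$.

Pass to a subsequence with $t_j/L_j\to\tau\le-\eta$, and put $G_j(z)=F_j(t_j+z)/|F_j(t_j)|$. On any fixed compact set and for large $j$, maximality gives

$$\log|G_j(z)|\le L_j\Big[W\Big(\frac{t_j+z}{L_j}\Big)-W\Big(\frac{t_j}{L_j}\Big)\Big].$$

By (d), the right side converges locally uniformly to $p_0t+\omega'|s|$, where $p_0=W_t(\tau)$ and $0\le\omega'\le\omega$. By Montel's theorem, a subsequence of $G_j$ converges to an entire function $G$, real on $\mathbb R$, with

$$|G(0)|=1,\qquad |G(t+is)|\le e^{p_0t+\omega|s|}.$$

Thus $f(z)=e^{-p_0z}G(z)$ is a nonzero element of $B_\omega$.

Since $T_j+t_j\ge L_j\to\infty$, a further subsequence of $y_j(T_j+t_j+\cdot)$ converges to a limit direction $\bar y$. For fixed $R$ and large $j$, the interval $[t_j-R,t_j+R]$ lies in $[-KL_j,0]$. Hence

$$\int_{-R}^R|\pi_{y_j(T_j+t_j+t)}G_j(t)|^2dt\le e^{-2\eta L_j}\to0.$$

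It follows that $\pi_{\bar y}G\equiv0$, and so $\pi_{\bar y}f\equiv0$. This contradicts $\omega<\omega^\star(\mathcal Y)$. ∎

### C. Proof of Lemma III.2

Fix a smooth cutoff $\chi$, supported in $(-\sigma-d,\sigma+d)$ and equal to $1$ near $[-\sigma,\sigma]$. Then $w=h*a$, where $\hat h(\nu)=\chi(\nu)q(\lambda+i\nu)$.

For $|\nu|\le\sigma+d=\sigma_1-d$ and $u\ge0$, the point $u+i\nu$ is at distance at least $d$ from every root of $q$. So $|q'/q|\le N/d$ there. Since $|q(i\nu)|\le\sqrt2$, integration in $u$ and (4) give

$$|q(\lambda+i\nu)|+|q'(\lambda+i\nu)|\le CNe^{\lambda N/d}\le CL\varepsilon^{-\kappa}.$$

The result follows from $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$. ∎

### D. Proof of Lemma III.3

*Step 1: a trajectory of small energy.* Solve

$$\dot Z=(\mathcal A+\lambda I)Z+\mathcal Bu,\qquad u=(u_1,u_2)=\mathcal B^\top P^{-1}Z,$$

backward from $Z(T)=Z_T$. Write $Z=(F,\xi)$ and $G=C_q\xi$. Then

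$$\dot F=\lambda F+G+\varepsilon u_1,\qquad\dot\xi=A_q\xi+B_qu_2.$$

Equation (5) gives $\frac d{dt}(Z^\top P^{-1}Z)=|u|^2+\varepsilon^{-2}|\pi_{y_m}F|^2$. Therefore

$$\xi(0)^\top\Sigma^{-1}\xi(0)+\int_0^T\big(|u|^2+\varepsilon^{-2}|\pi_{y_m}F|^2\big)dt\le1.\tag{15}$$

For $t<0$, let $u_2$ be the minimum-energy input that reaches $\xi(0)$, and let $u_1=0$. For $t>T$, let $u=0$. Then $\|u\|_{L^2(\mathbb R)}\le1$, and $G$ extends to $\mathbb R$ with $\hat G(\nu)=\hat u_2(\nu)/q(i\nu)$.

*Step 2: frequency splitting.* Write $G=G_1+G_2$, where $G_1$ retains the frequencies $|\nu|\le\sigma_2$. Since $(\sigma_1/\sigma_2)^N\le\varepsilon$, Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\|G_1\|_2\le1,\qquad\|G_2\|_2+\|G_2\|_\infty\le C\varepsilon.$$

The convolution operator $Jg(t)=-\int_t^\infty e^{\lambda(t-\tau)}g(\tau)d\tau$ satisfies

$$\tfrac d{dt}Jg=\lambda Jg+g,\qquad\|Jg\|_2+\|Jg\|_\infty\le C\|g\|_2.$$

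On $[0,T]$ we therefore have $F=F_1+F_2$, where, for some $k\in\mathbb R^n$,

$$F_1=JG_1+ke^{\lambda(t-T)},\qquad F_2=J(G_2+\varepsilon u_1),\qquad\|F_2\|_2+\|F_2\|_\infty\le C\varepsilon.$$

The function $JG_1$ belongs to $B_{\sigma_2}$ and is bounded by $C$. Hence $F_1$ is entire. Put $M=(1+|k|)\varepsilon^{-\kappa}$. Since $\lambda K\le\kappa$,

$$|F_1(T+z)|\le CMe^{\sigma_2|s|}\qquad\text{for }|z|\le KL.$$

With norms taken on $[T-KL,T]$, inequality (15) gives

$$\|\pi_{y^0}F_1\|_2\le\|\pi_{y_m}F\|_2+\|F_2\|_2+2\varepsilon\|F_1\|_2\le C\sqrt L\,M\varepsilon.$$

*Step 3: conclusion.* Apply Lemma III.1, with bandwidth $\sigma_2$, to $F_1(T+\cdot)/(C\sqrt L\,M)$. Its exponent is $1-\sigma_2/\omega-\kappa=\alpha+3\kappa$, so

$$|F_1(T+z)|\le C\sqrt L\,(1+|k|)\,\varepsilon^{\alpha+2\kappa}\qquad\text{for }|z|\le1.$$

Since $|k|\le|F_1(T)|+C$ and $\sqrt L\,\varepsilon^{\alpha+2\kappa}\to0$, it follows that $|k|\le C$ for small $\varepsilon$. Cauchy's estimate then bounds both $F_1(T)$ and $G_1(T)=\dot F_1(T)-\lambda F_1(T)$ by $C\sqrt L\,\varepsilon^{\alpha+2\kappa}$. The terms $F_2(T)$ and $G_2(T)$ are $O(\varepsilon)$. Since $\mathcal CZ_T=F(T)$ and $\mathcal DZ_T=G(T)$, the lemma follows. ∎

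### E. Proof of Lemma IV.1

The construction replaces the Riesz measure of the extremal potential by unit point masses, a classical device for approximating subharmonic functions [16]. Constants do not depend on $L$.

*Step 1: the measure.* Take $H$, $\phi$ and $\ell_\pm$ from Appendix B, with $\omega_1$ in place of $\omega$. Put $U(z)=LH(z/L)$. By (10), the oscillation of $U$ on any disc of fixed radius is $O(\log L)$. The Laplacian of $U$ is the measure $2\pi\rho(t)\,dt$ on the real axis, where

$$\rho(t)=\tfrac1\pi H_s(t/L+i0)\in[0,\omega_1/\pi].$$

Let $L'=2L\max(\ell_-,\ell_+)$. For $|t|\ge L'$, equation (9) gives

$$\rho(t)=\frac{\omega_1}{\pi^2}\arccos\Big(\cos\phi+\frac{L\sin\phi}{\omega_1t}\Big).$$

On each of these two tails, $\rho$ is monotone and bounded below by a positive constant.

Set $m(t)=\int_0^t\rho$ and $\beta=m-\lfloor m\rfloor-\frac12$. Then $|\beta|\le\frac12$ and

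$$d\beta=\rho\,dt-\sum_j\delta_{\tau_j},$$

where the $\tau_j$ are the jump points of $\lfloor m\rfloor$. The function $\beta\rho$ has a bounded primitive, because the sawtooth has mean zero. By the second mean value theorem, $\beta$ also has a bounded primitive on each tail, uniformly in $L$.

*Step 2: the entire function.* For $s\ne0$, define

$$E(z)=\lim_{S\to\infty}\int_{-S}^S\beta(\tau)\operatorname{Re}\frac1{\tau-z}\,d\tau.$$

On $[-L',L']\cup[t-1,t+1]$, use $|\beta|\le\frac12$. On the remaining intervals, integrate by parts with the bounded primitive. This proves convergence and the estimate

$$|E(t+is)|\le C\log L+\log^+(1/|s|).\tag{16}$$

Since $\operatorname{Re}\frac1{\tau-z}=\partial_\tau\log|\tau-z|$, integration by parts also gives $\Delta E=-2\pi\,d\beta$ in the sense of distributions. Thus $\Delta(U+E)=2\pi\sum_j\delta_{\tau_j}$. By the Weierstrass theorem and Weyl's lemma, there is an entire function $h$ with only real zeros such that

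$$\log|h|=U+E\qquad(s\ne0).$$

The sub-mean inequality on unit discs, together with (16), gives

$$|h(z)|\le L^Ce^{U(z)}\qquad(z\in\mathbb C).\tag{17}$$

*Step 3: size.* For constants $s_0\ge2$ and $k'$, set

$$f(t)=L^{-k'}h(t-is_0),\qquad t_-=-\ell_-L+s_0^2,\qquad t_+=-s_0^2.$$

By (12) and (17), the real and imaginary parts of $f$ are bounded and have bandwidth at most $\sigma$. For fixed $s_0$ and sufficiently large $k'$, properties 1 and 2 follow from (11), (12), (17), the oscillation bound on $U$ and Cauchy's estimates. Property 4 follows from (11), (16) and the same oscillation bound.

*Step 4: phase.* In the upper half-plane, let

$$\psi=\partial_s\log|h|=H_s(z/L)+E_s.$$

Since $\log|h|$ is even in $s$, the Cauchy–Riemann equations give $\dot\theta(t)=\psi(t+is_0)$.

The function $H_s(z/L)$ is harmonic, takes values in $[0,\omega_1]$, and has boundary value $\omega_1$ on $(-\ell_-L,0)$. By the Poisson formula, it equals $\omega_1+O(1/s_0)$ at $t+is_0$ for $t\in[t_-,t_+]$. Moreover,

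$$|E_s(z)|\le\frac12\int_{\mathbb R}\frac{d\tau}{|\tau-z|^2}=\frac\pi{2s}.$$

Thus $\dot\theta=\omega_1+O(1/s_0)$ on $[t_-,t_+]$. The harmonic function $\psi$ is bounded by $\omega_1+\pi/2$ for $s\ge1$, so the interior gradient estimate gives $\ddot\theta=O(1/s_0)$. These bounds do not depend on $L$ or $k'$. Choosing $s_0$ large, and then $k'$, proves property 3 and completes the proof. ∎

## References

[1] S. C. Nardone and V. J. Aidala, "Observability criteria for bearings-only target motion analysis," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 17, 1981.

[2] E. Fogel and M. Gavish, "Nth-order dynamics target observability from angle measurements," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 24, 1988.

[3] Y. Zhang, Z. Ning and S. Zhao, "Observability-enhanced target motion estimation via bearing-box: Theory and MAV applications," arXiv:2601.06887, 2026.

[4] M. Deghat, I. Shames, B. D. O. Anderson and C. Yu, "Localization and circumnavigation of a slowly moving target using bearing measurements," *IEEE Trans. Autom. Control*, vol. 59, 2014.

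[5] P. Batista, C. Silvestre and P. Oliveira, "Globally exponentially stable filters for source localization and navigation aided by direction measurements," *Syst. Control Lett.*, vol. 62, 2013.

[6] F. Le Bras, T. Hamel, R. Mahony and C. Samson, "Observer design for position and velocity bias estimation from a single direction output," arXiv:1503.07680, 2015.

[7] T. Hamel and C. Samson, "Riccati observers for position and velocity bias estimation from either direction or range measurements," arXiv:1606.07735, 2016. See also *Automatica*, vol. 82, 2017.

[8] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[9] A. Beurling, *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*. Birkhäuser, 1989.

[10] B. Jaye and M. Mitkovski, "A sufficient condition for mobile sampling in terms of surface density," *Appl. Comput. Harmon. Anal.*, vol. 61, 2022.

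[11] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," arXiv:1605.09601, 2016.

[12] N. Dokuchaev, "On predictors for band-limited and high-frequency time series," arXiv:1112.0100, 2011.

[13] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461, 2026.

[14] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 111, 1989.

[15] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Ch. 3. Springer, 1975.

[16] R. S. Yulmukhametov, "Approximation of subharmonic functions," *Anal. Math.*, vol. 11, 1985.
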